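# Pooling Proxies in Short Panel SVARs: Identification and Sharp Weak-Proxy Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empting, Öztürk, Maxand and Wagner (2026) pool external proxies to estimate the rotation shared by the units of a heterogeneous panel structural VAR, assuming $N/T\to0$. We determine how far pooling can go when $T$ is fixed. We consider one proxy and conditionally homoskedastic martingale-difference errors of unknown distribution. Under a rank condition on the proxy's impulse response, finitely many periods identify the instrumented column of the rotation, although intercepts, stable dynamics, covariances and proxy strengths are all unit-specific. For a VAR(1), the required rank cannot be lowered. Our main result is the exact cost of weak proxies. With $K$ variables, independent units, proxy strength of order $d$ and a sufficiently large fixed $T$, the minimax error near almost every parameter value has order $\min\{1,d^{-\kappa}N^{-1/2}\}$. With known dynamics, $\kappa=2$. With unknown heterogeneous VAR(1) dynamics, $\kappa=K$ for $2\le K\le5$ and $\kappa=K+1$ for $K\ge6$.

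*Keywords:* panel VAR, proxy SVAR, pooled identification, weak instruments, incidental parameters, minimax lower bound.

## 1 Introduction

External proxies identify structural shocks through their covariance with VAR errors (Mertens and Ravn, 2013). When this covariance is small, a single time series says little about the shock (Montiel Olea et al., 2021). Panels offer a remedy if the units share the rotation that maps their Cholesky factors into structural impact matrices, as in Herwartz and Wang (2024). Empting et al. (2026) estimate this rotation by averaging whitened proxy covariances. They report that pooling greatly improves identification from individually weak proxies. Their theory requires $N/T\to0$, so it does not cover panels whose information comes mainly from the cross-section.

For fixed $T$, heterogeneous dynamics are a known obstacle. Chamberlain (2022) and Lee (2026) show that point identification can fail when predetermined regressors have unit-specific coefficients. Positive results include moments of the coefficient in a scalar autoregression (Pesaran and Yang, 2024) and coefficient distributions given strictly exogenous covariates (Tang and Yu, 2026). Bonhomme (2012) and Bonhomme et al. (2025) characterize fixed-effect-free moment conditions when the outcome distribution is parametric. To our knowledge, neither a fixed-$T$ identification result nor a fixed-$T$ weak-proxy rate is available for the common rotation.

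Two questions follow. (i) Can the restriction on $N/T$ be removed for the rotation? (ii) If so, how weak may the proxies be? Averaging $N$ covariances of size $d$ suggests that $d\gg N^{-1/2}$ should suffice. We show that it does not.

**Objective.** We study one proxy and conditionally homoskedastic martingale-difference errors, with $K\ge2$ variables and $p$ lags. We make two contributions.

- We construct exact moment conditions that eliminate all unit-specific parameters at a fixed $T$. They identify the instrumented column of the rotation if, for a positive share of units, the proxy's impulse response spans at least $Kp-1$ dimensions of the state. For $p=1$, one dimension fewer can destroy identification at every $T$. With known dynamics, exactly $2K$ periods are needed in the worst case.
- We prove matching local minimax bounds for weak proxies, near almost every parameter value and for every sufficiently large fixed $T$. Uniformly consistent estimation is possible exactly when $d\gg N^{-1/(2\kappa)}$. Known dynamics give $\kappa=2$. Heterogeneous VAR(1) dynamics give $\kappa=K$ up to five variables and $\kappa=K+1$ from six variables on.

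Several tools are borrowed. Products of statistics from different periods estimate polynomials without bias, as in Halmos (1946), and we use the final-equation form of Zellner and Palm (1974). Our backward recursion is a distribution-free relative of the characterization in Bonhomme et al. (2025). The lower bounds match moments of mixtures, as in Lepski et al. (1999), with the first unmatched order setting the rate, as in Bandeira et al. (2020). Lemma B.1 uses the interpolation device of placing points on hyperplanes (Alexander and Hirschowitz, 1995).

Section 2 treats identification and estimation, Section 3 treats weak proxies, and Section 4 concludes. The appendix contains the proofs.

**Notation.** The Euclidean norm is $|\cdot|$, the $k$th unit vector is $e_k$, and $\operatorname{adj}$ is the adjugate. Sym denotes the symmetric $K\times K$ matrices. We drop the index $i$ when discussing one unit.

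## 2 Panel vector autoregression

### 2.1 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$y_{it}=\phi_i+A_{i,1}y_{i,t-1}+\dots+A_{i,p}y_{i,t-p}+u_{it}\in\mathbb R^K,$$

and let $m_{it}$ be a scalar proxy. Put $n=Kp$. The state $z_{it}=(y_{it}',\dots,y_{i,t-p+1}')'$ obeys

$$z_{it}=E\phi_i+\mathbf A_iz_{i,t-1}+Eu_{it},$$

where $\mathbf A_i$ is the companion matrix and $E=(I_K,0)'$. We observe the records $X_i=(z_{i0},(y_{it},m_{it})_{t\le T})$. Write $\mathbb E_t$ for expectation given the unit's parameters and its data through period $t$.

**Assumption 2.1 (Panel proxy SVAR).**

(i) $\mathbf A_i$ has spectral radius below one.

(ii) $\mathbb E_{t-1}u_{it}=0$, $\mathbb E_{t-1}m_{it}=0$, $\mathbb E_{t-1}u_{it}u_{it}'=\Sigma_i>0$ and $\mathbb E_{t-1}u_{it}m_{it}=g_i$.

(iii) $g_i=d_iL_iq$, where $L_i=\operatorname{chol}(\Sigma_i)$ is lower triangular, $d_i\in\mathbb R$, and $q$ is a unit vector common to all $i$.

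(iv) The units are identically distributed, and $X_i$ has moments of all orders.

Part (iii) is the model of Empting et al. (2026) with one proxy. Their impact matrix is $L_iQ$, and $q$ is the instrumented column of $Q$. We call the joint law of a unit's parameters and record a *population*. The parameters and the initial state may depend on each other arbitrarily. Identification of $q$ is understood up to sign. *Known dynamics* means that $u_{it}$ is observed.

Part (ii) restricts temporal dependence more than their mixing condition does. In particular, it excludes stochastic volatility that is predictable from the unit's past. As in their formal assumptions, the structural shocks are orthonormal but need not be independent.

### 2.2 Identification

Let $\Sigma_{(k)}$ and $g_{(k)}$ be the leading blocks of size $k$, and set

$$\Delta_k=\det\Sigma_{(k)},\qquad a_k=g_{(k)}'\operatorname{adj}(\Sigma_{(k)})g_{(k)},\qquad b_k=e_k'\operatorname{adj}(\Sigma_{(k)})g_{(k)},$$

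with $\Delta_0=1$. Write $\tau_k=q_1^2+\dots+q_k^2$. Triangularity of $L$ gives

$$a_k=d^2\Delta_k\tau_k,\qquad b_k=d\,\Delta_kq_k/L_{kk}.$$

Consider any weight $W\ge0$ with $\Pr(Wd\ne0)>0$ for which the expectations below exist. Then

$$\tau_k=\frac{\mathbb E[Wa_k\Delta_K]}{\mathbb E[Wa_K\Delta_k]}\quad(k<K),\qquad \operatorname{sign}(q_kq_l)=\operatorname{sign}\mathbb E[Wb_kb_l]\quad(k<l).\tag{1}$$

These quantities determine $\pm q$.

**Theorem 2.1 (Known dynamics).** *Let Assumption 2.1 hold with known dynamics.*

*(a) If $\Pr(d_i\neq0)>0$ and $T\ge2K$, then $q$ is identified.*

*(b) If $T\le2K-1$, there are two populations with the same law of $X_i$ and different values of $\pm q$. In both, $d_i>0$, and the errors and proxies are bounded and independent over time given the unit's parameters.*

For $K\ge3$, the example in (b) has $q_1=\dots=q_{K-2}=0$. If $q_1\neq0$, then $K+2$ periods suffice, because $\tau_k/\tau_1=\mathbb E[a_k\Delta_1]/\mathbb E[a_1\Delta_k]$.

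For unknown dynamics, let $r_h=\mathbf A^hEg$ be the response of the state to the proxy at horizon $h$. Define its rank by $\varrho=\dim\operatorname{span}\{r_0,r_1,\dots\}$, and put $T_0=2K(n+1)(3n+1)$.

**Theorem 2.2 (Heterogeneous dynamics).** *Let Assumption 2.1 hold.*

*(a) If $\Pr(\varrho_i\ge n-1)>0$ and $T\ge T_0$, then $q$ is identified.*

*(b) Let $p=1$ and $K\ge3$. For every $T$, there are two populations with the same law of $X_i$ and different values of $\pm q$, in which every unit has $d_i>0$ and $\varrho_i=K-2$.*

For a bivariate VAR(1), the rank condition is just proxy relevance. We have not optimized $T_0$.

### 2.3 Estimation

Call a function of the unit's parameters *estimable in $T'$ periods* if it equals $\mathbb E_0Y$ throughout the model, for a fixed polynomial $Y$ in the data through period $T'$.

**Lemma 2.1 (Exact moment conditions).** *Under Assumption 2.1, there is a weight $W\ge0$, positive exactly when $\varrho\ge n-1$, with the following property. If a polynomial $P(\Sigma,g)$ has degree at most $2K-2$ in $\Sigma$ and at most two in $g$, then $WP$ is estimable in $T_0$ periods.*

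Replace each expectation in (1) by the cross-sectional mean of its statistic. This gives $\hat\tau_1,\dots,\hat\tau_{K-1}$ and the signs of the entries relative to $q_1$. With $\hat\tau_0=0$ and $\hat\tau_K=1$, define $\hat q$ by these signs and $|\hat q_k|=\max(\hat\tau_k-\hat\tau_{k-1},0)^{1/2}$.

### 2.4 Asymptotic inference

**Corollary 2.1 (Fixed-$T$ central limit theorem).** *Assume the conditions of Theorem 2.2(a). Let $q$ have no zero entry, with $q_1>0$. Let $(X_i)_{i\ge1}$ be strictly stationary and strongly mixing with $\sum_r\alpha(r)^{1/2}<\infty$. Then $\sqrt N(\hat q-q)$ converges to a centered normal law as $N\to\infty$ with $T$ fixed.*

## 3 Weak proxies in short panels

### 3.1 The local problem

Let $p=1$ and write $A_i=A_{i,1}$. A *base point* consists of a stable matrix $A^\circ$, a matrix $\Sigma^\circ>0$ and a unit vector $q^\circ$.

**Definition 3.1 (Weak-proxy classes).** Given a base point and constants $\eta,C>0$, let $\mathcal P(d)$ contain the populations satisfying Assumption 2.1 and

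$$|q-q^\circ|\le\eta,\qquad |A_i-A^\circ|+|\Sigma_i-\Sigma^\circ|\le\eta,\qquad d\le d_i\le2d,$$

together with $\mathbb E_0m_{it}^2=1$ and $\mathbb E\exp(|X_i|/C)\le2$. The class $\mathcal P_{\rm known}(d)$ is defined in the same way with $A_i=A^\circ=0$ and $\phi_i=0$, so that the errors are observed.

Thus $d_i$ is the correlation between the proxy and its shock, and it has the same sign in every unit. For $N$ independent units, the minimax risk of a class $\mathcal P$ is

$$R_N(\mathcal P)=\inf_{\tilde q}\sup_{\mathcal P}\mathbb E|\tilde q-q|,$$

where the infimum runs over all estimators.

### 3.2 Minimax theory

Define

$$\kappa_K=\begin{cases}K,&2\le K\le5,\\ K+1,&K\ge6.\end{cases}$$

**Theorem 3.1 (Exact weak-proxy rates).** *For each $K\ge2$ there is a finite $T_1(K)$ such that the following holds at almost every base point. Fix $\eta$ sufficiently small, $T\ge T_1(K)$, and $C$ sufficiently large. Then, uniformly over $N\ge1$ and sufficiently small $d>0$,*

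$$R_N(\mathcal P_{\rm known}(d))\asymp\min\Big\{1,\frac1{d^2\sqrt N}\Big\},\qquad R_N(\mathcal P(d))\asymp\min\Big\{1,\frac1{d^{\kappa_K}\sqrt N}\Big\}.$$

*The lower bounds hold for every $T\ge1$ and every base point at which $q^\circ$ has no zero entry. The first lower bound holds even if $d_i=d$ is known for all $i$ and the observations are iid over time given the unit's parameters.*

**Corollary 3.1 (Consistency thresholds).** *In the setting of Theorem 3.1, let $d=d_N\to0$. A uniformly consistent estimator exists over $\mathcal P_{\rm known}(d)$ if and only if $N^{1/4}d\to\infty$. It exists over $\mathcal P(d)$ if and only if $N^{1/(2\kappa_K)}d\to\infty$.*

With heterogeneous dynamics, the critical strengths for $K=2,\dots,6$ are therefore $N^{-1/4}$, $N^{-1/6}$, $N^{-1/8}$, $N^{-1/10}$ and $N^{-1/14}$.

**Remark 3.1.** Two obstructions produce the exponent. First, a polynomial in $\Sigma$ cannot distinguish the column signs of $L$. A moment condition must therefore vanish on $2^{K-1}$ lines of values of $g$. Second, eliminating the dynamics forces its nonlinear part to vanish whenever $g$ misses two eigendirections of $A$. The forms of degree $K$ with this second property span a space of dimension $K^2-K+1$. This exceeds $2^{K-1}$ precisely when $K\le5$.

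**Remark 3.2.** The unknown error distribution matters. Suppose the dynamics are known, $(u_t,m_t)$ is iid Gaussian given the parameters, and $T\ge K$. Let $\hat\Sigma$ and $\hat g$ be the unit's sample moments, and let $\zeta_j$ be the mean of a chi variable with $j$ degrees of freedom. Conditioning on the errors and applying Bartlett's decomposition gives

$$\mathbb E_0[\operatorname{chol}(\hat\Sigma)^{-1}\hat g]=d\,T^{-1/2}\operatorname{diag}(\zeta_T,\dots,\zeta_{T-K+1})\,q.$$

The pooled estimator of Empting et al. (2026) is thus generally inconsistent at fixed $T$. In this Gaussian submodel, dividing by the known constants repairs it and gives error $O(d^{-1}N^{-1/2})$. By Theorem 3.1, no correction achieves this order when the distribution is unknown.

**Remark 3.3.** The threshold $N^{-1/4}$ resembles the many-instrument boundary of Mikusheva and Sun (2022). There, the direction of the first-stage coefficient vector is unknown. Here the bound persists when all strengths are equal, positive and known.

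**Remark 3.4.** The constants in Theorem 3.1 depend on $T$, and the lower ones may be very small for large $T$. The theorem therefore does not conflict with long-panel asymptotics. The least favorable dynamic populations start from $y_{i0}=0$ and have history-dependent higher conditional moments. We do not claim that $\kappa_K$ remains the exponent under iid errors.

## 4 Conclusion

With one proxy and conditionally homoskedastic martingale-difference errors, the instrumented column of a common rotation can be recovered at fixed $T$ under a rank condition. The cost is a high sensitivity to proxy strength. In the local classes of Section 3, halving a weak proxy's strength multiplies the order of the required cross-section by $16$ with known dynamics and by $4^{\kappa_K}$ with heterogeneous VAR(1) dynamics. Our estimators use polynomials of high degree and serve to show that these rates are attainable. Practical estimators, and the minimal $T$ under unknown dynamics, remain open.

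# Appendix

**Overview.** Appendix A constructs the moment conditions. Appendix B contains two algebraic lemmas. Appendix C proves the upper bounds of Theorem 3.1. Appendix D proves the lower bounds and the non-identification results.

## A Exact moment conditions

Let $\theta$ denote the unit's parameters. A statistic that estimates $f(\theta)$ has conditional mean $f(\theta)$ under $\mathbb E_t$ once it is shifted forward by $t$ periods. This gives a *substitution rule*. Suppose that

$$f(\theta)=\sum_jf_j(\theta)\,\mathbb E_0Y_j,$$

where the polynomials $Y_j$ use $T'$ periods and the $f_j$ are estimable in $T''$ periods. Then $f$ is estimable in $T'+T''$ periods: replace each $f_j$ by its statistic from the next $T''$ periods. In particular, products of estimable functions are estimable.

### A.1 Proof of Theorem 2.1(a)

With known dynamics, the entries of $\Sigma$ and $g$ are estimable in one period. The polynomials in (1) have total degree at most $2K$. Take $W=1$. ∎

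### A.2 Proof of Lemma 2.1

**Step 1: responses.** Since $\mathbb E_0[m_1z_{h+1}]=r_h$, the entries of $r_h$ are estimable in $h+1$ periods.

**Step 2: determinants.** For $k\le K$, put $\xi_k=(I-\mathbf A)^2E\Sigma e_k$ and

$$D_k(h_0,\dots,h_{n-1})=\det[\mathbf A^{h_0}\xi_k,r_{h_1},\dots,r_{h_{n-1}}].$$

Let $\nabla$ denote first differences, and consider the square matrix

$$\begin{pmatrix}\nabla z_1&\nabla z_{h_0+3}&r_{h_1}&\cdots&r_{h_{n-1}}\\ \nabla y_{2,k}&\nabla y_{h_0+4,k}&r_{h_1+1,k}&\cdots&r_{h_{n-1}+1,k}\end{pmatrix}.$$

Subtracting $e_k'\mathbf A$ times the upper block turns the last row into $(\nabla u_{2,k},\nabla u_{h_0+4,k},0,\dots,0)$. Moreover,

$$\mathbb E_0[\nabla z_{h_0+3}\nabla u_{2,k}]=-\mathbf A^{h_0}\xi_k,\qquad \mathbb E_0[\nabla z_1\nabla u_{h_0+4,k}]=0.$$

The determinant therefore has conditional mean $\pm D_k$. By substitution, $D_k$ is estimable in $h_0+4+\sum_{j\ge1}(h_j+2)$ periods.

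Let $s_{hk}=D_k(h,0,1,\dots,n-2)$ for $0\le h<p$. Each $s_{hk}$ is estimable in

$$T_s=p+3+(n-1)(n+2)/2$$

periods. The matrices $[E,\mathbf AE,\dots,\mathbf A^{p-1}E]$ and $I-\mathbf A$ are invertible, so the vectors $\mathbf A^h\xi_k$ span $\mathbb R^n$. Hence $s=(s_{hk})$ is nonzero exactly when $r_0,\dots,r_{n-2}$ are independent, that is, when $\varrho\ge n-1$.

**Step 3: the characteristic polynomial.** Write $\chi(x)=\det(I-x\mathbf A)=\sum_{j=0}^n\chi_jx^j$. We use the classical identity

$$\operatorname{tr}(\mathbf A^l)\det[v_1,\dots,v_n]=\sum_j\det[v_1,\dots,\mathbf A^lv_j,\dots,v_n].$$

It expresses $\operatorname{tr}(\mathbf A^l)D_k$ as a sum of determinants $D_k$ whose index sum is larger by $l$. By Newton's identities, $s_{hk}\chi_{j_1}\cdots\chi_{j_M}$ is thus estimable in $T_s+j_1+\dots+j_M$ periods.

**Step 4: covariances.** By Cayley–Hamilton, for $t\ge n$,

$$w_t:=\sum_{j=0}^n\chi_jz_{t-j}=c(\theta)+\sum_{l=0}^{n-1}B_lEu_{t-l},\qquad B_l=\sum_{j\le\min(l,n)}\chi_j\mathbf A^{l-j},$$

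and $B_l=0$ for $l\ge n$. Put $\Omega=E\Sigma E'$. For $h\in\{-1,0,1\}$,

$$G_h:=\mathbb E_0[(w_n-w_{2n+1})z_{n+h}']=\sum_{l\ge\max(0,-h)}B_l\Omega(\mathbf A')^{l+h}.$$

It follows that

$$G_1=G_0\mathbf A',\qquad G_0=\Omega+G_{-1}\mathbf A',\qquad G_0=\Gamma\chi(\mathbf A'),$$

where $\Gamma=\sum_{j\ge0}\mathbf A^j\Omega(\mathbf A')^j>0$. Stability gives

$$\omega:=\det G_0=\det\Gamma\cdot\det(I-\mathbf A\otimes\mathbf A)>0.$$

The quantities $\omega$, $\omega\mathbf A'=\operatorname{adj}(G_0)G_1$ and $\omega\Omega=\omega G_0-G_{-1}\operatorname{adj}(G_0)G_1$ are polynomials of degree at most $n+1$ in the entries of the $G_h$.

A product of $M$ such entries is the conditional mean of a product over $M$ consecutive windows of length $2n+1$. The unknown coefficients in that product are products of $M$ numbers $\chi_j$. Step 3 and substitution now show that, for every polynomial $P$ of degree at most $\beta$,

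$$s_{hk}\,\omega^\beta P(\mathbf A,\Sigma)\ \text{ is estimable in }\ T_s+\beta(n+1)(3n+1)\ \text{ periods.}\tag{A.1}$$

Only one factor $s_{hk}$ is needed, however large $\beta$ is.

Take $W=|s|^2\omega^{2K-2}$. The second factor of $s$ and two factors of $g$ cost another $T_s+2$ periods. Since $2T_s+2\le2(n+1)(3n+1)$, the total is at most $T_0$. ∎

### A.3 Proofs of Theorem 2.2(a) and Corollary 2.1

Lemma 2.1 and (1) give identification. Ibragimov's (1962) central limit theorem applies to strictly stationary sequences with finite fourth moments and $\sum_r\alpha(r)^{1/2}<\infty$. It therefore applies to the vector of statistics. The denominators in (1) are positive, and the estimated signs are correct with probability tending to one. The delta method finishes the proof. ∎

## B Two algebraic lemmas

For linear forms $\ell_1,\dots,\ell_K$ on $\mathbb R^K$, write

$$F_\psi=\sum_k\psi_k\prod_{l\ne k}\ell_l.$$

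**Lemma B.1 (Interpolation on the cube).** *The following hold for all $(\ell_1,\dots,\ell_K)$ outside a proper algebraic subset.*

*(a) If the $\psi_k$ are constants and $F_\psi$ vanishes on $\{\pm1\}^K$, then $F_\psi=0$.*

*(b) If $K\ge6$, the same is true when the $\psi_k$ are linear forms.*

*(c) If $K\le5$, then for every $v\perp\mathbf 1=(1,\dots,1)'$ there are linear forms $\psi_k$ such that $F_\psi$ vanishes on $\{\pm1\}^K$ and has gradient $v$ at $\mathbf 1$.*

*Proof.* Each claim follows from a rank bound for a matrix that is polynomial in $\ell$. It suffices to verify that bound for one tuple.

For (a), take $\ell_k(x)=x_k$. On the cube, $F_\psi(\epsilon)=(\prod_l\epsilon_l)\sum_k\psi_k\epsilon_k$, which vanishes only if $\psi=0$.

For the other parts, identify antipodal vertices and label a vertex by its set of negative coordinates. The table lists the coefficients of each $\ell_k$, followed by its complete zero set $Z_k$. A label is a zero exactly when the corresponding coefficients add up to half the total.

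| $K$ | Forms and zero sets |
|---|---|
| 2 | $(1,1)$: {1}; $(1,-1)$: {∅} |
| 3 | $(2,1,1)$: {1}; $(1,1,-2)$: {∅}; $(0,1,1)$: {2, 3} |
| 4 | $(3,1,1,1)$: {1}; $(1,1,1,-3)$: {∅}; $(-1,1,1,1)$: {2, 3, 4}; $(1,1,1,1)$: {12, 13, 14} |
| 5 | $(4,1,1,1,1)$: {1}; $(-2,1,1,1,1)$: {2, 3, 4, 5}; $(2,1,1,1,1)$: {12, 13, 14, 15}; $(-2,-1,1,1,1)$: {∅, 23, 24, 25}; $(1,1,2,2,2)$: {34, 35, 45} |
| 6 | $(1,1,1,1,-1,-3)$: {∅, 15, 25, 35, 45}; $(1,1,1,1,1,3)$: {16, 26, 36, 46, 56}; $(-1,-3,1,-1,1,1)$: {1, 4, 134, 145, 146}; $(1,3,1,-1,1,1)$: {2, 124, 135, 136, 156}; $(1,1,1,-3,2,2)$: {5, 6, 12, 13, 23}; $(2,2,1,3,1,1)$: {14, 24, 123, 125, 126} |

In each row the $Z_k$ are disjoint, and each is linearly independent. Thus, at a point of $Z_k$, the value of $F_\psi$ is a nonzero multiple of the value of $\psi_k$.

(c) For $K\le5$, the $Z_k$ partition the vertices and $Z_1=\{\epsilon^\circ\}$. We can choose $\psi_2,\dots,\psi_K$ to prescribe $F_\psi$ at all other vertices. Let $\Pi=\prod_{l\ge2}\ell_l$, so that $\Pi(\epsilon^\circ)\ne0$.

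The map $\psi_1\mapsto\operatorname{grad}(\psi_1\Pi)(\epsilon^\circ)$ is injective. Indeed, a zero gradient gives $\psi_1(\epsilon^\circ)=0$ by Euler's identity, and then $\Pi(\epsilon^\circ)\psi_1=0$. So $\psi_1$ can prescribe the gradient of $F_\psi$ at $\epsilon^\circ$ without changing the other values.

After a sign change we may take $\epsilon^\circ=\mathbf 1$. The map from $\psi$ to these values and this gradient is then onto for generic $\ell$. Prescribe zero values and the gradient $v$. Euler's identity gives $F_\psi(\mathbf 1)=0$.

(b) The tuples $\psi_k=c_k\ell_k$ with $\sum_kc_k=0$ form a space of dimension $K-1$ on which $F_\psi=0$. It suffices to find one $\ell$ for which no other $\psi$ makes $F_\psi$ vanish on the cube.

Suppose the $Z_k$ are disjoint, each contains $K-1$ independent vertices, and some vertex lies in none of them. Vanishing on $Z_k$ forces $\psi_k=c_k\ell_k$, and the extra vertex forces $\sum_kc_k=0$. For $K=6$, the table gives such a tuple, with extra vertex 3.

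For $K\ge7$, choose $K$ sign vectors $x^{(k)}$ with pairwise Hamming distances in $[3,K-3]$. For $K=8$, use the rows of a Hadamard matrix. Otherwise use the negative sets $\{k,k+1,k+3\}$ modulo $K$. Their distances are 4 when $K=7$, and 4 or 6 when $K\ge9$. Put

$$\ell_k(\epsilon)=\sum_{j<K}x^{(k)}_j\epsilon_j-(K-3)x^{(k)}_K\epsilon_K.$$

Up to sign, its zeros are the $K-1$ vectors obtained from $x^{(k)}$ by flipping one of the first $K-1$ coordinates. They are independent because $\mathbf 1\mathbf 1'-2I_{K-1}$ is invertible. The distance condition makes the zero sets disjoint and keeps $x^{(1)}$ outside all of them. ∎

From now on, $p=1$. Let $\iota=(0,0,1,\dots,1)'\in\mathbb R^K$ and

$$\mathcal V=\{(U\Lambda U^{-1},U\iota):\ U\text{ real invertible},\ \Lambda\text{ real diagonal}\}.$$

These are pairs $(A,g)$ in which $g$ misses two eigendirections of $A$. In Lemma B.2, $L$ ranges over all lower-triangular matrices.

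**Lemma B.2 (No moment conditions of low degree).** *Let $q$ have no zero entry.*

*(a) Let $g_1\ne0$. An affine function of $\Sigma$ is zero if it vanishes at $LL'$ for all $L$ in a nonempty open subset of the linear space $\{L:Lq\in\mathbb Rg\}$.*

*(b) Let $f(A,\Sigma,g)$ be a polynomial of degree at most $\kappa_K-1$ in $g$ that is affine in $\Sigma$ whenever $(A,g)\in\mathcal V$. If $f(A,LL',\delta Lq)=0$ on a nonempty open set of $(A,L,\delta)$, then $f=0$.*

*Proof.* (a) Write the function as $c+\operatorname{tr}(M\Sigma)$ with $M$ symmetric. The identity extends to the whole linear space, so $c=0$. For $x$ with $x_1=0$, take the first column of $L$ to be $(tg-q_2x)/q_1$, the second to be $x$, and the rest zero. Comparing powers of $t$ gives

$$g'Mg=g'Mx=x'Mx=0.$$

Since $g$ and these $x$ span $\mathbb R^K$, we get $M=0$.

(b) The identity extends to all $(A,L,\delta)$. Rescaling $L$ and $\delta$ shows that it holds for each component of $f$ that is homogeneous in $g$ and in $\Sigma$. Components of degree at most one in $\Sigma$ vanish by (a). Every other component vanishes on $\mathcal V\times\mathrm{Sym}$, because $\mathcal V$ is stable under rescaling of $g$. We may assume that $f$ is such a component.

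Fix an invertible $L$ and $A=U\Lambda U^{-1}$. The form $\gamma\mapsto f(A,LL',U\gamma)$ vanishes whenever two coordinates of $\gamma$ vanish. Each of its monomials therefore involves at least $K-1$ variables, and the form equals $\sum_k\psi_k\prod_{l\neq k}\gamma_l$. By the degree bound, the $\psi_k$ are constants, or possibly linear forms when $K\ge6$.

Changing column signs of $L$ preserves $LL'$. So the form vanishes at $\gamma=H\epsilon$ for every $\epsilon\in\{\pm1\}^K$, where

$$H=U^{-1}L\operatorname{diag}(q).\tag{B.1}$$

For generic $U$, Lemma B.1 applies to the rows of $H$ and shows that the form is zero. By continuity, $f(A,\Sigma,\cdot)=0$ on a nonempty open set of $(A,\Sigma)$. Hence $f=0$. ∎

## C Proof of the upper bounds in Theorem 3.1

On both classes, the sample mean of a fixed polynomial statistic has mean absolute error $O(N^{-1/2})$. The constant estimator $q^\circ$ supplies the bound of order one. We may assume that $q^\circ$ has no zero entry. For small $\eta$, the entries of $q$ then have known signs and are bounded away from zero.

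**Known dynamics.** Let $\bar Y_k$ and $\bar Z_k$ estimate the numerator and denominator in (1) with $W=1$. Minimize $|\bar Y_k-\tau\bar Z_k|$ over $\tau\in[0,1]$. The minimizer satisfies

$$|\hat\tau_k-\tau_k|\le\frac{2\left(|\bar Y_k-\mathbb E\bar Y_k|+|\bar Z_k-\mathbb E\bar Z_k|\right)}{|\mathbb E\bar Z_k|}.$$

The denominator is at least $cd^2$. Taking square roots of $\max(\hat\tau_k-\hat\tau_{k-1},0)$ preserves the rate.

**Heterogeneous dynamics, $K\ge6$.** At almost every base point, some $s_{0k}$ is nonzero when $g=\operatorname{chol}(\Sigma^\circ)q^\circ$. It is homogeneous of degree $K-1$ in $g$. For small $\eta$, it has constant sign and magnitude at least $cd^{K-1}$ throughout the class. Repeat the preceding argument with the weight $\pm s_{0k}\omega^{2K-2}$, using (A.1). The denominator is now at least $cd^{K+1}$.

**Heterogeneous dynamics, $K\le5$.** Let $v(A,\Sigma,g)$ list the $K^2$ forms $g_js_{0k}$, which have degree $K$ in $g$. Define

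$$\mathsf M=\sum_{\epsilon\in\{\pm1\}^K}v_\epsilon v_\epsilon',\qquad v_\epsilon=v\big(A,LL',L\operatorname{diag}(q)\epsilon\big).$$

This matrix is even in each column of $L$. It is therefore a polynomial in $A$, $q$ and the matrices $L_{\cdot k}L_{\cdot k}'$. By Gaussian elimination, the latter are rational functions of $\Sigma$.

Cramer's rule, followed by clearing denominators, gives a polynomial matrix $\mathsf C(A,\Sigma,q)$ with $\mathsf M\mathsf C=0$. Its columns are homogeneous in $q$ and span $\ker\mathsf M$ almost everywhere. Put

$$F(A,\Sigma,g;q)=\mathsf C(A,\Sigma,q)'v(A,\Sigma,g).$$

Then $F(A,\Sigma,Lq;q)=0$. Let $D$ be the derivative of $x\mapsto F(A,\Sigma,Lx;q)$ at $x=q$. Homogeneity gives $Dq=0$. We claim that $D$ has rank $K-1$ almost everywhere.

Suppose that $A=U\Lambda U^{-1}$ has distinct eigenvalues in $(-1,1)$, and put $\gamma=U^{-1}g$. By the Vandermonde formula, $\det[Ue_k,g,Ag,\dots,A^{K-2}g]$ is a nonzero multiple of $\prod_{l\ne k}\gamma_l$. So the entries of $v$ span all forms $\gamma_j\prod_{l\ne k}\gamma_l$. Lemma B.1(c), applied to the rows of (B.1), gives rank $K-1$ at almost all such points. Since $D$ is polynomial in $(A,L,q)$, the claim follows.

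Take a base point at which $D=D^\circ$ has rank $K-1$. Let $q^*$ be the true value and $q$ a candidate, both within $\eta$ of $q^\circ$. Then

$$F(A_i,\Sigma_i,g_i;q)=d_i^K\big(D^\circ+O(\eta)\big)(q^*-q),\qquad |(q^*-q)'q^\circ|\le\eta|q^*-q|.$$

Let $\beta$ be the degree of $\mathsf C$ in $(A,\Sigma)$. For small $\eta$, we obtain

$$\big|\mathbb E[\omega_i^\beta F(A_i,\Sigma_i,g_i;q)]\big|\ge cd^K|q-q^*|.$$

The expectation is a polynomial in $q$. By (A.1), its coefficients have unbiased statistics that use a number of periods depending only on $K$. The sample version thus has expected uniform error $O(N^{-1/2})$. A minimizer of its norm over the candidates has risk $O(d^{-K}N^{-1/2})$. ∎

## D Detailed proofs of the lower bounds

In this appendix, $\theta=(A,\Sigma,g)$ and the actual proxy covariance is $dg$. Intercepts are zero, $y_0=0$, and $m_t\in\{\pm1\}$.

### D.1 Conditional expectations on $\mathcal V$

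Let $\mathcal E_j$ be the following finite-dimensional space. Its elements are polynomials $P(x_1,\dots,x_j)$ of total degree at most two in $x_h\in\mathbb R^K$. Their coefficients are functions on $\mathcal V$, given by polynomials of degree at most $j$ in the entries of $g,Ag,\dots,A^jg$.

Let $\langle P\rangle_y$ be the expectation of $P$ along the path $x_0=y$, $x_h=Ax_{h-1}+u_h$, with white-noise errors of covariance $\Sigma$. This defines a function on $\mathcal V\times\mathrm{Sym}$. It is affine in $\Sigma$ and equals $P(Ay,\dots,A^jy)$ at $\Sigma=0$. Put

$$\mathcal W_j(y)=\{\langle P\rangle_y:P\in\mathcal E_j\}.$$

For $f$ quadratic in $y$, let $\mathsf P_zf$ be its expectation when $y$ has mean $Az$ and covariance $\Sigma$.

**Lemma D.1 (Closure).** *Let $f(\theta,y)$ be a polynomial of degree at most two in $y$, with $f(\cdot,y)\in\mathcal W_j(y)$ for all $y$ in an open ball. Then $\mathsf P_zf\in\mathcal W_{j+1}(z)$ for every $z$. If $f$ is affine in $y$, then also $g'\operatorname{grad}_yf\in\mathcal W_{j+1}(z)$.*

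*Proof.* **Step 1: injectivity.** We show that the map $\Phi_y:P\mapsto P(Ay,\dots,A^jy)$ is injective on the complexification of $\mathcal E_j$, for every $y\in\mathbb C^K\setminus\{0\}$.

Suppose that $\Phi_yP=0$. This is a rational identity in $(U,\Lambda)$, so it also holds for complex values. Fix the last $K-2$ columns $w_l$ of $U$, with $y,w_3,\dots,w_K$ independent, and fix their eigenvalues $\rho_l$. This fixes every $A^hg$, and hence the coefficients in

$$P=c+\sum_hl_h'x_h+\sum_{h,k}x_h'Q_{hk}x_k,\qquad Q_{kh}=Q_{hk}'.$$

Take the first two columns of $U$ to be $v$ and $y-v-\sum_lt_lw_l$, with eigenvalues $\lambda$ and $\nu$. Then

$$A^hy=\nu^hy+(\lambda^h-\nu^h)v+\sum_lt_l(\rho_l^h-\nu^h)w_l.$$

The polynomial $P$ vanishes on these sequences for generic $v$, and so identically in $(v,t,\lambda,\nu)$. Compare coefficients, recalling that $h,k\ge1$.

- In the terms quadratic in $v$, the coefficient of $\lambda^h\nu^k$ gives $v'Q_{hk}v=0$.
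- In the terms bilinear in $v$ and $t_l$, the same coefficient gives $Q_{hk}w_l=0$.
- In the terms linear in $v$ and free of $t$, the coefficient of $\lambda^h$ gives $l_h+2\sum_k\nu^kQ_{hk}y=0$. Hence $l_h=0$ and $Q_{hk}y=0$.

Each $Q_{hk}$ is thus skew-symmetric with a kernel of dimension at least $K-1$. A skew-symmetric matrix has even rank, so $Q_{hk}=0$. Then $c=0$. The permitted $(w_l,\rho_l)$ are dense, so $P=0$.

**Step 2: polynomial dependence on $y$.** In fixed bases, $\Phi_y$ and $f_0(y)=f(\cdot,y)|_{\Sigma=0}$ are a matrix and a vector with polynomial entries in $y$. On the ball, $f_0(y)$ lies in the range of $\Phi_y$. The minors expressing this vanish identically, so the same holds for all complex $y\ne0$.

By Cramer's rule, the unique solution $P_y$ of $\Phi_yP_y=f_0(y)$ is rational and has no pole in $\mathbb C^K\setminus\{0\}$. Since $K\ge2$, it is a polynomial in $y$. Uniqueness and continuity give $f(\cdot,y)=\langle P_y\rangle_y$.

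**Step 3: degrees.** Let $b\le2$ be the degree of $f$ in $y$, and let $P_y^{(a)}$ be the part of $P_y$ of degree $a$ in $x$. Then

$$f_0(ty)=\Phi_y\Big(\sum_at^aP^{(a)}_{ty}\Big).$$

By injectivity, each $t^aP^{(a)}_{ty}$ has degree at most $b$ in $t$. So $P_y(x_1,\dots,x_j)$ has total degree at most $b$ in $(y,x)$.

Consequently $\tilde P=P_{x_1}(x_2,\dots,x_{j+1})$ belongs to $\mathcal E_{j+1}$, and iterated expectations give $\mathsf P_zf=\langle\tilde P\rangle_z$. If $b\le1$, then $f=c+\sum_{h=0}^jl_h'A^hy$ with coefficients as in $\mathcal E_j$. In that case $g'\operatorname{grad}_yf=\sum_hl_h'A^hg$ is an element of $\mathcal E_{j+1}$ of degree zero in $x$. ∎

### D.2 A finite sample space

Choose $\eta$ small enough that, in some norm, all $A$ in the class are uniform contractions and all $\Sigma$ are positive definite. Let $B$ be a large open ball about zero in this norm. There is a finite set $S\subset B$ with two properties.

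**(S1)** For every $z\in B$ and every $(A,\Sigma)$ in the class, some strictly positive probability vector on $S$ has mean $Az$ and covariance $\Sigma$. A quadratic polynomial is determined by its values on $S$.

**(S2)** For $j\le T$, if $f$ is quadratic in $y$ and $f(\cdot,y)\in\mathcal W_j(y)$ for $y\in S$, then this holds for all $y\in B$.

For (S1), the uniform law on the points $Az\pm\sqrt KLe_k$ has the required moments. If $B$ is large, these points stay inside $B$ under small changes of the mean and covariance. The closure of the set of required moment vectors is therefore a compact subset of the interior of $\operatorname{conv}\{(y,yy'):y\in B\}$. It lies in the interior of the hull of finitely many such points. This gives (S1), which is preserved when points are added.

For (S2), the spaces $\mathcal W_j(y)$ all lie in one finite-dimensional space. Each $y\in B$ imposes linear conditions on the quadratics with values in that space. Finitely many $y$ already imply all these conditions. Add them to $S$.

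### D.3 Matching mixtures

An *array at $\theta$* is a family of real functions $\pi^t_J(y_1,\dots,y_t)$ on $S^t$, indexed by $0\le t\le T$ and $J\subset\{1,\dots,t\}$. For $J\subset\{1,\dots,t-1\}$, it must satisfy

$$\begin{aligned}\sum_{y_t}\pi^t_J\cdot(1,\ y_t,\ y_ty_t')&=\pi_J^{t-1}\cdot(1,\ Ay_{t-1},\ Ay_{t-1}y_{t-1}'A'+\Sigma),\\ \sum_{y_t}\pi^t_{J\cup\{t\}}\cdot(1,\ y_t)&=\pi_J^{t-1}\cdot(0,\ g).\end{aligned}\tag{D.1}$$

Call an array *admissible* if $\pi^0_\emptyset=1$ and $\pi^T_\emptyset>0$. By (S1), every partial solution of (D.1) extends to time $T$, and admissible arrays exist. Since positivity is an open condition, they span all arrays at $\theta$.

For an admissible array and small $d$, the function

$$p_{\pi,d}(y,m)=2^{-T}\sum_Jd^{|J|}\pi_J^T(y)\prod_{t\in J}m_t\tag{D.2}$$

is a strictly positive probability mass function. By (D.1), it satisfies Assumption 2.1(ii) with proxy covariance $dg$.

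Fix an integer $\mu\ge0$, and write $o(\pi)=(\pi^T_J)_{|J|\le\mu}$.

**Lemma D.2 (Matching).** *Let $\Pi_q$ be nonempty families of admissible arrays, indexed by $q$ in a set containing $q^\circ$. Assume:*

*(i) each $\pi\in\Pi_{q^\circ}$ has, for $q$ near $q^\circ$, a deformation $\pi(q)\in\Pi_q$ with $\pi(q)-\pi=O(|q-q^\circ|)$;*

*(ii) every linear functional of $o(\pi)$ that vanishes on $\Pi_{q^\circ}$ vanishes on each $\Pi_q$.*

*Then, for $q$ near $q^\circ$ and small $d$, there are finite mixtures $P_{q,d}$ of the laws (D.2) from $\Pi_q$ such that*

$$\chi^2(P_{q,d},P_{q^\circ,d})\le C'd^{2\mu+2}|q-q^\circ|^2.$$

*The neighborhood and $C'$ do not depend on $d$. If $\mu=T$, the mixtures coincide.*

*Proof.* Choose $\pi_1,\dots,\pi_M\in\Pi_{q^\circ}$ whose images form a basis of $\operatorname{span}o(\Pi_{q^\circ})$. By (ii), the vectors $o(\pi_j(q))$ stay in this span. By (i), they remain a basis near $q^\circ$. So there are weights $\lambda_j(q)=1/M+O(|q-q^\circ|)$ with

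$$\sum_j\lambda_j(q)\,o(\pi_j(q))=\frac1M\sum_jo(\pi_j).$$

These weights are positive near $q^\circ$. Summing the component $J=\emptyset$ shows that they add up to one.

The resulting mixtures differ only in terms of (D.2) with $|J|>\mu$. Their difference is thus $O(d^{\mu+1}|q-q^\circ|)$. For small $d$, $P_{q^\circ,d}$ is bounded below on the finite sample space. The bound follows. ∎

To obtain a risk bound, take $|q-q^\circ|=c\min\{1,d^{-\mu-1}N^{-1/2}\}$ with $c$ small. The laws of $N$ independent units then have total variation distance at most $\frac12\{(1+\chi^2)^N-1\}^{1/2}\le\frac12$. Le Cam's two-point inequality gives

$$R_N\ge\tfrac14|q-q^\circ|=\tfrac c4\min\{1,d^{-\mu-1}N^{-1/2}\}.\tag{D.3}$$

The data are bounded, so the moment condition of Definition 3.1 holds for large $C$.

### D.4 Known dynamics

Take $A=0$. By (S1), there are positive probability vectors $p_\Sigma$ on $S$, affine in $\Sigma$ near $\Sigma^\circ$, with mean zero and covariance $\Sigma$. There are also signed vectors $\psi_g$, linear in $g$, with total mass zero and first moment $g$. Use the arrays

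$$\pi^t_J=\prod_{h\le t,\ h\notin J}p_\Sigma(y_h)\prod_{h\in J}\psi_g(y_h).$$

Their laws (D.2) are iid over time. Any linear functional of $o(\pi)$ is a polynomial $f(\Sigma,g)$ of total degree at most $T$ and of degree at most $\mu$ in $g$. In both applications below, condition (i) holds by keeping $\Sigma$ fixed and moving $q$.

**First lower bound of Theorem 3.1.** Take $\mu=1$. Let $\Pi_q$ consist of these arrays with $g=Lq$, so that every unit has strength $d$.

If $f(LL',Lq^\circ)=0$ on an open set, the identity holds for all lower-triangular $L$. Changing column signs shows that $f(LL',\cdot)$ vanishes at every $L\operatorname{diag}(q^\circ)\epsilon$. For invertible $L$, these points affinely span $\mathbb R^K$. Since $f$ is affine in $g$, it is zero. Thus (ii) holds, and (D.3) gives the bound. ∎

**Proof of Theorem 2.1(b).** Take $\mu=T\le2K-1$. Restrict $q$ to vectors supported on the last two coordinates, with $q^\circ_{K-1}q^\circ_K\neq0$. Let $\Pi_q$ consist of the arrays with $g=\delta Lq$ and $1<\delta<2$.

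Suppose $f$ vanishes on $\Pi_{q^\circ}$. Restrict all polynomials to the subspace $g_1=\dots=g_{K-2}=0$, and consider

$$F=(q_{K-1}^\circ)^2a_K\Delta_{K-1}-g_{K-1}^2\Delta_{K-2}\Delta_K.$$

For $\Sigma>0$, this is a binary quadratic form in $(g_{K-1},g_K)$. It vanishes on the two distinct lines spanned by $L(q^\circ_{K-1}e_{K-1}\pm q^\circ_Ke_K)$. By changing column signs, $f$ vanishes on both lines too. Division with remainder in $g_K$ shows that $F$ divides $f$ over the rational functions of $\Sigma$.

The coefficient of $g_K^2$ in $F$ is a nonzero multiple of $\Delta_{K-1}^2$. The coefficient of $g_{K-1}^2$ equals $-\Delta_{K-2}\Delta_K$ modulo $\Delta_{K-1}$. Determinants of generic symmetric matrices are irreducible, so these coefficients are coprime. By Gauss's lemma, $F$ divides $f$ as a polynomial.

But $F$ has degree $2K>T$. So $f$ vanishes on the subspace, and hence on every $\Pi_q$. Lemma D.2 gives identical mixtures for some $q\ne\pm q^\circ$. ∎

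### D.5 Heterogeneous dynamics

We prove the second lower bound of Theorem 3.1 and Theorem 2.2(b) together. Let $q^\circ$ have no zero entry, and put

$$\Theta_q=\{(A,\Sigma,\delta\operatorname{chol}(\Sigma)q):\ |A-A^\circ|+|\Sigma-\Sigma^\circ|<\eta,\ 1<\delta<2\}.$$

- **Case 1 (Theorem 3.1).** Take $\mu=\kappa_K-1$. Let $\Pi_q$ contain all admissible arrays at points of $\Theta_q$.
- **Case 2 (Theorem 2.2(b)).** Take $\mu=T$. Choose $A^\circ=U^\circ\Lambda^\circ(U^\circ)^{-1}$ with distinct eigenvalues in $(-1,1)$ and $U^\circ\iota=\frac32\operatorname{chol}(\Sigma^\circ)q^\circ$. Let $\Pi_q$ contain all admissible arrays at points of $\Theta_q$ with $(A,g)\in\mathcal V$ and $\varrho=K-2$.

**Condition (i).** Keep $A$, $g$ and $\delta$ fixed, and replace $L$ by

$$L(q)=L+L(q^\circ-q)e_1'/q_1.$$

This matrix is lower triangular and satisfies $L(q)q=Lq^\circ$. Correct the array successively in $t$, using fixed right inverses of the moment maps in (D.1). The correction is $O(|q-q^\circ|)$ and preserves positivity near $q^\circ$.

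**A criterion for condition (ii).** Consider a functional $\sum_{J}\sum_yf^T_J(y)\pi_J^T(y)$, with $f^T_J=0$ for $|J|>\mu$. We define functions $f^t_J(\theta;y_1,\dots,y_t)$ backwards in $t$.

For $J\subset\{1,\dots,t-1\}$, let $\bar f^t_J$ be the least-squares projection of $f^t_J$, over $y_t\in S$, onto quadratics. Let $\bar f^t_{J\cup\{t\}}$ be the projection of $f^t_{J\cup\{t\}}$ onto affine functions. Set

$$f_J^{t-1}=\mathsf P_{y_{t-1}}\bar f^t_J+g'\operatorname{grad}_{y_t}\bar f^t_{J\cup\{t\}}.$$

Each $f^t_J$ is a polynomial in $\theta$ of degree at most $\mu-|J|$ in $g$, and it is zero if $|J|>\mu$. Call the values of all differences $f_J^t-\bar f_J^t$, together with $f^0_\emptyset$, the *residuals*.

The functional vanishes on all arrays at $\theta$ if and only if all residuals vanish at $\theta$. Indeed, when the residuals at time $t$ vanish, (D.1) reduces $\sum f^t_J\pi^t_J$ to $\sum f^{t-1}_J\pi^{t-1}_J$. This proves sufficiency. For necessity, work down from $t=T$ and test against arrays that are zero before time $t$. Their time-$t$ components are arbitrary vectors orthogonal to the quadratic or affine functions, respectively. This forces the time-$t$ residuals to vanish. At the end, only $f^0_\emptyset\pi^0_\emptyset$ remains.

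**Condition (ii).** Suppose the functional vanishes on $\Pi_{q^\circ}$. Then all residuals vanish at the corresponding parameters. We show by backward induction that

$$f^t_J(\cdot\,;y_1,\dots,y_t)\big|_{\mathcal V\times\mathrm{Sym}}\in\mathcal W_{T-t}(y_t).\tag{D.4}$$

At $t=T$, these functions are constant in $\theta$, so (D.4) holds. Assume it at time $t$. Every time-$t$ residual is a linear combination of such functions, so it is affine in $\Sigma$ on $\mathcal V$.

In Case 1, Lemma B.2(b) shows that the residual is the zero polynomial.

In Case 2, fix $(U,\Lambda)$ near $(U^\circ,\Lambda^\circ)$ and put $g=U\iota$. The permitted $L$ form an open subset of $\{L:Lq^\circ\in\mathbb Rg\}$. This subset is nonempty, as one sees by adjusting the first column of $\operatorname{chol}(\Sigma^\circ)$. By Lemma B.2(a), the residual vanishes for every $\Sigma$. It is rational in $(U,\Lambda)$, so it vanishes on all of $\mathcal V\times\mathrm{Sym}$.

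In both cases, $f^t_J=\bar f^t_J$ on $\mathcal V\times\mathrm{Sym}$. Property (S2) and Lemma D.1 now give (D.4) at time $t-1$. At time zero, the same two arguments apply to $f^0_\emptyset$.

All residuals therefore vanish identically in Case 1, and on $\mathcal V\times\mathrm{Sym}$ in Case 2. By the criterion, the functional vanishes on every $\Pi_q$. This proves (ii).

In Case 1, (D.3) with $\mu+1=\kappa_K$ gives the second lower bound of Theorem 3.1. In Case 2, Lemma D.2 gives identical mixtures for some $q\neq\pm q^\circ$, which proves Theorem 2.2(b). ∎

Corollary 3.1 follows from Theorem 3.1. Estimators can be projected onto the unit ball without increasing their error, so uniform consistency is equivalent to $R_N\to0$. ∎
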